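# Lyapunov function approach with optimal time complexity: non-monotone DR-submodular maximization over general convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a nonnegative DR-submodular function over a convex set $C\subseteq[0,1]^n$. The Lyapunov function framework of Du (2022) attains the ratio $(1-m)/4$, where $m=\min_{x\in C}\|x\|_\infty$, up to an additive error $O(DL/N)$ after $N$ iterations. Here $L$ is a smoothness constant and $D$ is the squared diameter of $C$. The ratio is known to be optimal. We determine the optimal number of iterations.

We give a deterministic algorithm that attains $(1-\varepsilon)(1-m)/4$ in $O\big(\frac{\log n}{\varepsilon\log\log n}\big)$ iterations of two gradient evaluations each. It has no additive error and needs no smoothness constant. For fixed $m<1$ and $\varepsilon\ge1/\mathrm{polylog}\,n$, we prove a matching lower bound, even for randomized algorithms that make $\exp(n^{\Omega(1)})$ queries per iteration. For smooth objectives we also give a dimension-free bound that is sublogarithmic in $DL$.

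## 1 Introduction

A continuous-time algorithm explains where an approximation ratio comes from, but says little about how many steps are needed to reach it. That number depends on the discretization. This work finds the best possible number for non-monotone DR-submodular maximization over a general convex set.

The framework of Du (2022) has two phases. The first derives a flow and its ratio from a Lyapunov function. The second discretizes the flow and uses $L$-smoothness to bound the error. For our problem, with optimal solution $x^*$, the output $\hat x$ after $N$ iterations satisfies

$$F(\hat x)\ge\frac{1-m}{4}F(x^*)-O\Big(\frac{DL}{N}\Big).$$

For multilinear extensions, that paper estimates the loss in the ratio by $O(n^3/N)$. As it does, we measure time complexity by the number of iterations, and allow polynomially many oracle calls in each.

We prove three results.

1. For every continuously differentiable objective, $N$ iterations give (Theorem 1)
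$$F(\hat x)\ge\frac{1-m}{4}\Big(1-O\Big(\frac{\log n}{N\log\log n}\Big)\Big)F(x^*).$$
So the factor $n^3$ becomes $\log n/\log\log n$, the rate $1/N$ is kept, and $L$ disappears.
2. For $L$-smooth objectives, $O\big(\frac{\log R}{\varepsilon\log\log R}\big)$ iterations give relative error $\varepsilon$ plus additive error $DL/R$, in any dimension (Theorem 2).
3. For fixed $m<1$ and $\varepsilon$ down to an inverse power of $n$, every algorithm needs $\Omega\big(\frac{\log n}{\varepsilon\log(\varepsilon^{-1}\log n)}\big)$ iterations (Theorem 3). Hence the first result is optimal in $n$ and $\varepsilon$ simultaneously when $\varepsilon\ge1/\mathrm{polylog}\,n$.

The main change is in the second phase. We design a flow that increases in every coordinate, so the gradient decreases along it. This monotonicity takes the place of smoothness. At each iteration we evaluate the gradient at a point $K$ steps ahead, which certifies any next step that is coordinatewise at most $K$ times the previous one. Looking ahead costs the equivalent of $O(K)$ iterations in total. Waiting for a coordinate to accelerate costs $\log_K n$ iterations. Balancing these two costs gives the bound.

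Our algorithm saves evaluations of $\nabla F$, but it makes polynomially many linear optimizations over $C$ per iteration, where Du's makes one. Its gradients are evaluated in $\mathrm{conv}(C\cup\{0\})$. These points are feasible under Du's standing assumption $0\in C$, and need not be feasible otherwise.

## 2 Relevant literature

For general convex sets, Vondrák (2013) ruled out a constant ratio that is independent of the set. Dürr et al. (2021) obtained a ratio proportional to $1-m$, Du et al. (2022) raised it to $(1-m)/4$, and Du (2022) attained it at the rate above. Mualem and Feldman (2023) proved that no subexponential-time algorithm improves this ratio by a constant.

For down-closed sets, larger ratios are possible. Aggarwal and Du (2026) obtain $2\sqrt3-3$, and Chen et al. (2027) characterize the optimal ratio. Both avoid a smoothness constant and use polynomially many queries. Like Aggarwal and Du, we contract toward a central feasible point.

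The number of iterations is the *adaptive complexity* of Balkanski and Singer (2018), who proved an $\Omega(\log n/\log\log n)$ bound for monotone functions under a cardinality constraint. For that problem, $O(\varepsilon^{-2}\log n)$ rounds give $1-1/e-\varepsilon$ (see, e.g., Ene and Nguyen, 2019), and Li et al. (2020) showed that a polynomial dependence on $1/\varepsilon$ is necessary. Chekuri and Quanrud (2019) and Ene et al. (2019) gave polylogarithmic bounds for packing constraints, the latter also for matroids and non-monotone objectives. Without constraints, the optimal number of rounds is $\Theta(\log(1/\varepsilon))$ (arXiv:2612.46924). We know of no earlier polylogarithmic bound for non-monotone objectives over general convex sets, nor of a lower bound showing that the number of rounds grows as the ratio approaches $(1-m)/4$.

Several of our ingredients have precedents. Counting multiplicative increases of coordinates is standard in the parallel packing algorithms just cited. Extrapolated gradients come from Nesterov (1983). Our subproblem is an asymmetric variant of an entropic mirror step, related to the optimistic updates of Steinhardt and Liang (2014). A trade-off of the form $K+\log_K n$ appears in distributed vertex cover (Bar-Yehuda et al., 2017). Our lower bound combines the hidden layers of Balkanski and Singer with the directed-cut gap of Vondrák and of Mualem and Feldman. Li et al. combined layers with a symmetry gap in the monotone case. We add a flow constraint that makes the dependences on $n$ and $\varepsilon$ multiply, and an explicit smoothing that works for polynomially small $\varepsilon$.

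Section 3 designs the flow, Section 4 discretizes it, and Section 5 proves the lower bound. Section 6 discusses what remains open.

## 3 Algorithm design in continuous time

Vector inequalities, $\vee$, $\wedge$ and the product $\odot$ are coordinatewise. We write $x^+=x\vee0$ and $x^-=(-x)\vee0$. The problem is $\max_{x\in C}F(x)$, and $x^*$ is an optimal solution.

**Assumption 1.**

1. $F:[0,1]^n\to\mathbb R_+$ is continuously differentiable and DR-submodular, that is, $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. A gradient oracle is available.
2. $C\subseteq[0,1]^n$ is compact and convex, and an oracle maximizes linear functions over it.
3. A point $\bar x\in C$ is given, and $m=\|\bar x\|_\infty$. The best choice is a point of minimum $\ell_\infty$ norm.

### 3.1 Basic inequalities

The following facts are standard.

**Lemma 1.** Let $x,y\in[0,1]^n$.

(a) If $x\le y$ or $y\le x$, then $F$ is concave on the segment between them, and $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle$.

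(b) If $y\ge\alpha x$ and $\mathbf 1-y\ge\beta(\mathbf 1-x)$ with $\alpha,\beta\in[0,1]$, then $F(y)\ge\alpha\beta F(x)$.

(c) $\langle\nabla F(x)^+,x\rangle\le F(x)$ and $\langle\nabla F(x)^-,\mathbf 1-x\rangle\le F(x)$.

(d) If $\theta\in[0,1]^n$ is random and $\mathbb E\theta_i\le p$ for all $i$, then $\mathbb EF(x\odot(\mathbf 1-\theta))\ge(1-p)F(x)$.

*Proof.* (a) The directional derivative is nonincreasing along the segment.

(b) Write $x\wedge y=\alpha x+(1-\alpha)x'$ with $0\le x'\le x$, and $y=\beta(x\wedge y)+(1-\beta)y'$ with $x\wedge y\le y'\le\mathbf 1$. By (a) and nonnegativity, $F(y)\ge\beta F(x\wedge y)\ge\alpha\beta F(x)$.

(c) Apply (a), obtaining $y$ from $x$ by setting the coordinates with positive derivative to $0$, or those with negative derivative to $1$.

(d) By concavity in each coordinate, rounding the coordinates of $\theta$ independently to $\{0,1\}$ does not increase the expectation. Buchbinder et al. (2014, Lemma 2.2) show that $\mathbb Ef(A)\ge(1-p)f(\emptyset)$ if $f$ is nonnegative and submodular and the random set $A$ contains each element with probability at most $p$. Apply this to $f(A)=F(x\odot(\mathbf 1-\mathbf 1_A))$. ∎

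### 3.2 Algorithm design: first phase

We follow the four steps of Du's first phase, with a different bound on the optimal value. The flow serves only as a guide. The later proofs use just the inequalities (1) and (2).

**Step 1. (Lyapunov function)** Take $E(t)=a_tF(x(t))-b_tF(x^*)$.

**Step 2. (Bound on the optimal value)** Let $\lambda\in(0,1]$ and $x,o\in[0,1]^n$ with $\|x\|_\infty\le1-\lambda$. The point $y=x+\lambda o$ satisfies $y\ge\lambda o$ and $\mathbf 1-y\ge\lambda(\mathbf 1-o)$. So $F(y)\ge\lambda^2F(o)$ by Lemma 1(b), and Lemma 1(a) gives

$$\langle\nabla F(x),o\rangle\ge\lambda F(o)-\frac{F(x)}{\lambda}.\tag{1}$$

The direction in (1) is $o$ rather than $o-x$, which permits an increasing flow.

**Step 3. (Algorithm)** Let $x(0)=0$ and $\dot x(t)=e^{-t}v(t)$, where $v(t)$ maximizes $\langle\nabla F(x(t)),v\rangle$ over $C$. Then $x(t)\in(1-e^{-t})C$. With $a_t=e^t$ and $b_t=1-e^{-t}$, inequality (1) for $\lambda=e^{-t}$ gives

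$$\dot E(t)=e^tF(x(t))+\langle\nabla F(x(t)),v(t)\rangle-e^{-t}F(x^*)\ge0.$$

**Step 4. (Approximation ratio)** At $T=\ln2$ we have $x(T)\in\frac12C$ and $F(x(T))\ge\frac14F(x^*)$. It remains to restore feasibility. Every $x\in\frac12C$ satisfies $\mathbf 1-x-\bar x/2\ge(1-m)(\mathbf 1-x)$. Hence, by convexity and Lemma 1(b),

$$x+\bar x/2\in C,\qquad F(x+\bar x/2)\ge(1-m)F(x).\tag{2}$$

## 4 Discretization without smoothness

### 4.1 Algorithm design: second phase

For each $i$, compute a point of $C$ maximizing the $i$-th coordinate, and let $c\in C$ be the average of these $n$ points. Then $v\le nc$ for every $v\in C$. Coordinates with $c_i=0$ vanish on $C$, so we delete them and assume $c>0$.

Fix a real number $K\ge3$ and an integer $N\ge4K$. Put

$$\delta=1-2^{-1/(N+1)},\qquad\lambda_j=(1-\delta)^j,\qquad C'=(1-\delta)C+\delta c.$$

Thus $\lambda_{N+1}=\frac12$, $\delta=\Theta(1/N)$ and $\delta(N+1)\le1$. The algorithm also has an offset $s\in\mathbb R^n_+$, which is zero except in Section 4.4.

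**Step 5. (Discretization)**

> **Algorithm 1.** Set $x_0=0$, $v_0=c$ and $x_1=\delta c$. For $j=1,\dots,N$:
>
> 1. Let $q_j=x_j+K(x_j-x_{j-1})$. Evaluate $\nabla F$ at $x_j$ and $q_j$, and put
> $$\gamma_j=\nabla F(x_j)^+,\qquad h_j=\nabla F(x_j)^-,\qquad g_j=\nabla F(q_j)^+.$$
> 2. For $v\in C'$, let $r_i=\log_K\frac{v_i+s_i}{v_{j-1,i}+s_i}$ and define the vector $\pi_j(v)$ by
> $$\pi_{j,i}(v)=\begin{cases}g_{j,i}-\gamma_{j,i}r_i,&r_i\le0,\\ g_{j,i}(1-r_i)^+,&r_i\ge0.\end{cases}$$
> 3. Find $v_j\in C'$ such that, with $p_j=\pi_j(v_j)$,
> $$\langle p_j-h_j,\,o-v_j\rangle\le\delta\langle\gamma_j,x_j\rangle\quad\text{for all }o\in C'.\tag{3}$$
> 4. Set $x_{j+1}=x_j+\delta\lambda_jv_j$.
>
> Return $\hat x=x_{N+1}+\bar x/2$.

The slope $\pi_{j,i}$ falls to zero when coordinate $i$ accelerates by a factor $K$, which is where the information from $q_j$ ends. It rises when the coordinate slows down, which pays for any later recovery of the lost speed.

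By induction, $x_j\in(1-\lambda_j)C$, so $\hat x\in C$. Since $K\delta\le\frac14$, every $q_j$ lies in $\mathrm{conv}(C\cup\{0\})$. Define $\gamma_{N+1}$ and $h_{N+1}$ from $x_{N+1}$ as above. DR-submodularity gives

$$g_j\le\gamma_j,\qquad\gamma_{j+1}\le\gamma_j,\qquad h_{j+1}\ge h_j.\tag{4}$$

**Lemma 2.** A point satisfying (3) can be found with $O(n^2N^3)$ linear optimizations over $C$ and no further access to $F$.

*Proof.* Each $\pi_{j,i}$ is a continuous nonincreasing function of $v_i$ alone. So $\pi_j-h_j$ is the gradient of a separable concave function. On $C'$ we have $\delta c_i\le v_i\le nc_i$, so $\pi_{j,i}$ has Lipschitz constant at most $\gamma_{j,i}/(\delta c_i)$. Since $x_j\ge\delta c$, the Frank–Wolfe curvature constant satisfies

$$\Gamma\le\sum_i\frac{\gamma_{j,i}}{\delta c_i}(nc_i)^2\le\frac{n^2}{\delta^2}\langle\gamma_j,x_j\rangle.$$

Within $t$ linear optimizations, the Frank–Wolfe method finds an iterate with duality gap $O(\Gamma/t)$ (Jaggi, 2013, Theorem 2). That gap is the maximum of the left side of (3), so $t=O(n^2/\delta^3)$ suffices. If $\langle\gamma_j,x_j\rangle=0$, then $\pi_j=0$ and one linear optimization suffices. ∎

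### 4.2 Potential function

Let $\phi_i(t)=\int_0^t\frac{\tau}{\tau+s_i}\,d\tau$, and let $\phi$ act coordinatewise. It is the identity when $s=0$. For scalars $u,v>0$,

$$0\le\phi_i(v)\le v,\qquad v\ln\frac{u+s_i}{v+s_i}=\int_v^u\frac{v\,d\tau}{\tau+s_i}\le\phi_i(u)-\phi_i(v).\tag{5}$$

Write $F_j=F(x_j)$ and $\Phi=F_{N+1}$. We add two correction terms to the discrete form of $a_tF(x(t))$:

$$E_j=\frac{F_j}{\lambda_{j-1}}-\frac{\delta}{\ln K}\langle\gamma_j,\phi(v_{j-1})\rangle+\delta\|h_j\|_1,\qquad j=1,\dots,N+1.$$

Since $x_1=\delta v_0$ and $\|x_{N+1}\|_\infty\le\frac12$, Lemma 1(c) gives

$$E_1\ge0,\qquad E_{N+1}\le(2+2\delta)\Phi.\tag{6}$$

If $s=0$, put $e_j=0$. If $s\ne0$, assume that $\nabla F$ is $L$-Lipschitz on the cube and put $e_j=\frac12LK\delta\langle s,v_j\rangle$.

**Lemma 3.** For $j=1,\dots,N$,

$$E_{j+1}-E_j\ge\delta\Big(\langle p_j-h_j,v_j\rangle+\frac{F_j}{\lambda_j}-e_j\Big).$$

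*Proof.* Write $u=v_{j-1}$, $v=v_j$, $A=\{i:r_i\le1\}$ and $\omega=g_j\vee\gamma_{j+1}$. By (4), $\gamma_{j+1}\le\omega\le\gamma_j$. Let

$$y'=x_j+\delta\lambda_j(v\wedge Ku)\odot\mathbf 1_A,\qquad y=x_j+\delta\lambda_jv\odot\mathbf 1_A.$$

We have $y'\le q_j$ and $y'\le x_{j+1}$, so $\nabla F(y')\ge\omega-h_{j+1}$. For $i\in A$ we have $(v_i-Ku_i)^+\le\min\{v_i,Ks_i\}$. Hence $y=y'$ if $s=0$, and in general $\|y-y'\|_2^2\le\delta^2\lambda_j^2K\langle s,v\rangle$.

Use Lemma 1(a) at the upper endpoints of the segments from $x_j$ to $y'$ and from $y$ to $x_{j+1}$. If $s\neq 0$, use smoothness at $y'$ for the segment from $y'$ to $y$. This gives

$$\frac{F_{j+1}-F_j}{\delta\lambda_j}\ge\sum_{i\in A}\omega_iv_i+\sum_{i\notin A}\gamma_{j+1,i}v_i-\langle h_{j+1},v\rangle-e_j.\tag{7}$$

Put $\Delta_i=\big(\gamma_{j,i}\phi_i(u_i)-\gamma_{j+1,i}\phi_i(v_i)\big)/\ln K$. By (5), $-r_iv_i\le(\phi_i(u_i)-\phi_i(v_i))/\ln K$. Therefore $-wr_iv_i\le\Delta_i$ for every $w\in[\gamma_{j+1,i},\gamma_{j,i}]$. There are three cases.

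- If $r_i\le0$, then $p_{j,i}v_i\le\omega_iv_i-\gamma_{j,i}r_iv_i\le\omega_iv_i+\Delta_i$.
- If $0\le r_i\le1$, then $p_{j,i}v_i\le\omega_i(1-r_i)v_i\le\omega_iv_i+\Delta_i$.
- If $r_i>1$, then $p_{j,i}v_i=0\le\gamma_{j+1,i}v_i+\Delta_i$, because $\phi_i(v_i)\le v_i$ and $\ln K\ge1$.

By (4) we also have $\langle h_{j+1}-h_j,v\rangle\le\|h_{j+1}\|_1-\|h_j\|_1$. Substituting in (7),

$$\frac{F_{j+1}-F_j}{\delta\lambda_j}+\sum_i\Delta_i+\|h_{j+1}\|_1-\|h_j\|_1\ge\langle p_j-h_j,v\rangle-e_j.$$

Since $1/\lambda_{j-1}=(1-\delta)/\lambda_j$, the left side equals $(E_{j+1}-E_j)/\delta-F_j/\lambda_j$. ∎

The next lemma says that the slopes $p_j$ are as good as $g_j$, except that each coordinate may lose a few iterations. Let $\bar v=v_0\vee\dots\vee v_N$.

**Lemma 4.** There are numbers $\theta_{j,i}\in[0,1]$, equal to zero whenever $g_{j,i}=0$, such that for every $i$,

$$\sum_{j=1}^Np_{j,i}\ge\sum_{j=1}^N(1-\theta_{j,i})g_{j,i},\qquad\sum_{j=1}^N\theta_{j,i}\le\log_K\frac{\bar v_i+s_i}{c_i+s_i}.$$

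*Proof.* Fix $i$ and omit it from the notation. Define

$$l_j=\log_K(v_j+s),\qquad l_j^*=\max_{0\le t\le j}l_t,\qquad d_j=l_j^*-l_j,\qquad\rho_j=l_j^*-l_{j-1}^*.$$

Put $\theta_j=\min\{1,\rho_j\}$ if $g_j>0$, and $\theta_j=0$ otherwise. The second inequality follows by telescoping. For the first, we claim that

$$p_j\ge(1-\theta_j)g_j+\gamma_j(d_j-d_{j-1}).$$

Let $r=l_j-l_{j-1}=\rho_j+d_{j-1}-d_j$. If $r\le0$, then $\rho_j=0$ and the claim is an equality. If $r\ge0$, then $d_j\le d_{j-1}$, so

$$p_j=g_j(1-r)^+\ge g_j(1-\rho_j)^+-g_j(d_{j-1}-d_j),$$

and the claim follows from $g_j\le\gamma_j$. Finally, $d_0=0$ and $d_j\ge0$, so (4) gives

$$\sum_{j=1}^N\gamma_j(d_j-d_{j-1})=\sum_{j=1}^N(\gamma_j-\gamma_{j+1})d_j+\gamma_{N+1}d_N\ge0.\qquad∎$$

### 4.3 Approximation ratio and time complexity

**Step 6. (Analysis)** We combine the two lemmas with (1).

**Theorem 1.** Under Assumption 1, Algorithm 1 with $s=0$ returns $\hat x\in C$ such that

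$$F(\hat x)\ge\frac{1-m}{4}\Big(1-\frac{17(K+\log_Kn)}{N}\Big)F(x^*).$$

It uses $2N$ gradients, no function values, and $O(n^2N^4)$ linear optimizations. In particular, for $n\ge3$, $\varepsilon\in(0,1)$ and $K=\max\{3,\sqrt{\ln n}\}$, the ratio $(1-\varepsilon)(1-m)/4$ is attained with

$$N=O\Big(\frac{\log n}{\varepsilon\log\log n}\Big).$$

*Proof.* Let $\Lambda=\log_Kn$. Lemma 4 and $\bar v\le nc$ give $\sum_j\theta_{j,i}\le\Lambda$. We may assume $N\ge17(K+\Lambda)$, since otherwise the bound is trivial. All sums over $j$ run from $1$ to $N$.

Let $o=(1-\delta)x^*+\delta c\in C'$ and $o^j=o\odot(\mathbf 1-\theta_j)$. Lemma 1(b) gives

$$F(o)\ge(1-\delta)^2F(x^*),\qquad F_j\le2\Phi\quad(0\le j\le N).\tag{8}$$

By Lemma 1(c) and (8), the right side of (3) is at most $2\delta\Phi$. Summing Lemma 3 and using (3) and (6), we obtain

$$(2+4\delta)\Phi\ge\delta\sum_j\Big(\langle p_j-h_j,o\rangle+\frac{F_j}{\lambda_j}\Big).\tag{9}$$

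We have $h_j\le\nabla F(q_j)^-$, and $o^j$ agrees with $o$ on the support of $\nabla F(q_j)^-$. So Lemma 4 gives

$$\delta\sum_j\langle p_j-h_j,o\rangle\ge\delta\sum_j\langle\nabla F(q_j),o^j\rangle.\tag{10}$$

Put $\kappa=1-2K\delta$. Then $\|q_j\|_\infty\le1-\lambda_j+K\delta\lambda_{j-1}\le1-\kappa\lambda_j$, and (1) gives

$$\langle\nabla F(q_j),o^j\rangle\ge\kappa\lambda_jF(o^j)-\frac{F(q_j)}{\kappa\lambda_j}.\tag{11}$$

We sum the two terms on the right of (11) separately. For the first, note that $\delta\sum_j\lambda_j=\frac12-\delta$. Draw $j$ with probability proportional to $\lambda_j$. Then $\mathbb E\theta_{j,i}\le\delta\Lambda/(\frac12-\delta)$, and Lemma 1(d) yields

$$\delta\sum_j\lambda_jF(o^j)\ge\big(\tfrac12-\delta-\delta\Lambda\big)F(o).\tag{12}$$

For the second, the points $x_{j-1}\le x_j\le q_j$ are collinear, so $F(q_j)\le F_j+K(F_j-F_{j-1})$ by concavity. Also $(F_j-F_{j-1})/\lambda_j\le F_j/\lambda_j-F_{j-1}/\lambda_{j-1}$, which telescopes. By (8),

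$$\delta\sum_j\frac{F(q_j)}{\lambda_j}\le\delta\sum_j\frac{F_j}{\lambda_j}+4K\delta\Phi\le5\Phi.$$

Since $1/\kappa\le1+4K\delta$, it follows that

$$\delta\sum_j\frac{F(q_j)}{\kappa\lambda_j}\le\delta\sum_j\frac{F_j}{\lambda_j}+24K\delta\Phi.\tag{13}$$

Combining (8)–(13),

$$(2+4\delta+24K\delta)\Phi\ge(1-2K\delta)\big(\tfrac12-\delta-\delta\Lambda\big)(1-\delta)^2F(x^*).\tag{14}$$

Hence $\Phi\ge\frac14\big(1-\delta(14K+2\Lambda+6)\big)F(x^*)$. The guarantee follows from $K\ge3$, $\delta\le1/N$ and (2). The oracle counts follow from Lemma 2. ∎

### 4.4 Smooth objectives: a dimension-free bound

**Theorem 2.** Suppose in addition that $\nabla F$ is $L$-Lipschitz on the cube, with $L>0$, and that $\|x\|_2^2\le D$ on $C$. (If $0\in C$, the squared diameter is such a $D$.) Let $R\ge4$ and $\Lambda=\log_K(1+R^3)$. Algorithm 1 with $s=\gamma_1/(LR)$ satisfies

$$F(\hat x)\ge\frac{1-m}{4}\Big(1-\frac{17(K+\Lambda)}{N}\Big)F(x^*)-\frac{DL}{R}.$$

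With $K=\max\{3,\sqrt{\ln R}\}$, the relative error is at most $\varepsilon$ after $O\big(\frac{\log R}{\varepsilon\log\log R}\big)$ iterations.

*Proof.* The proof of Theorem 1 changes in two places.

First, (9) loses the term $\delta\sum_je_j$. We have $\delta\sum_jv_j\le2x_{N+1}$. Smoothness and Lemma 1(c) give

$$\langle\gamma_1,x_{N+1}\rangle\le\langle\gamma_{N+1},x_{N+1}\rangle+L\|x_{N+1}\|_2^2\le\Phi+DL.$$

Therefore $\delta\sum_je_j\le K\delta(\Phi+DL)/R\le K\delta\Phi+DL/R$.

Second, we need $\sum_j\theta_{j,i}\le\Lambda$ for the new $\Lambda$. If $\gamma_{1,i}=0$, all $\theta_{j,i}$ vanish. Otherwise Lemma 4 gives

$$\sum_j\theta_{j,i}\le\log_K(1+LR\bar v_i/\gamma_{1,i}).$$

This is at most $\Lambda$ unless $\gamma_{1,i}<L\bar v_i/R^2$. For those remaining coordinates, replace all $\theta_{j,i}$ by zero. The function $t\mapsto t\ln(1+b/t)$ is increasing for $b>0$, so the replacement costs in (10) at most

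$$\delta\sum_{i\text{ remaining}}o_i\gamma_{1,i}\log_K\Big(1+\frac{LR\bar v_i}{\gamma_{1,i}}\Big)\le\frac{\delta\Lambda L}{R^2}\langle\bar v,o\rangle\le\frac{DL}{R}.$$

The last step uses $\langle\bar v,o\rangle\le\sum_{j=0}^N\langle v_j,o\rangle\le(N+1)D$ and $\Lambda\le R$.

Thus (14) holds with $25$ in place of $24$ and with $2DL/R$ added to its left side. This gives $\Phi\ge\frac14\big(1-\delta(15K+2\Lambda+6)\big)F(x^*)-DL/R$, and (2) completes the proof. ∎

## 5 Optimality of the time complexity

**Definition 1.** *(Rounds)* In one round, an algorithm submits a batch of points of $[0,1]^n$ and receives $F$ and $\nabla F$ at each of them. It knows $C$ and may perform unlimited computation between rounds.

Each iteration of Algorithm 1 is one round with two queries.

**Theorem 3.** Let $n$ exceed an absolute constant. Let $m\in[0,1)$ and $\varepsilon\in(0,\frac18]$ satisfy $\varepsilon(1-m)\ge n^{-1/200}$. There is a polytope $C\subseteq[0,1]^n$ with $\min_{x\in C}\|x\|_\infty=m$ for which the following holds. Suppose a randomized algorithm makes at most $\exp(n^{1/25})$ queries and, for every nonnegative $C^\infty$ DR-submodular $F$, returns a point of $C$ with expected value at least $(1-\varepsilon)\frac{1-m}{4}F(x^*)$. Then its worst-case number of rounds is

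$$\Omega\left(\frac{\log n}{\varepsilon\,\log\frac{\log n}{\varepsilon(1-m)}}\right),$$

with an absolute implied constant.

The instance hides routes of length $\Theta(1/\varepsilon)$ in many copies of a network. Their vertices can be learned only in order, one letter per round. Any flow that leaves its route loses a fraction $\Theta(\varepsilon)$ of its value.

The notation of this section is independent of Section 4. Let $A$ be a sufficiently large absolute constant, and set

$$k=\Big\lceil\frac{A}{\varepsilon(1-m)}\Big\rceil,\quad\ell=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\quad M=k^{10}\lceil\ln n\rceil,\quad r=\Big\lfloor\frac{\ln n}{12\ln M}\Big\rfloor,$$

$$B=M^r,\qquad P=r\ell,\qquad W=kB^7,\qquad\zeta=\frac1{kP}.$$

For large $n$ we have $r\ge1$, $n^{1/24}\le B\le n^{1/12}$ and $k^9P\le M\le B$. The number $P$ has the order stated in the theorem. We show that $P-1$ rounds do not suffice.

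### 5.1 The feasible region

Consider a network with layers $0,\dots,\ell$. Layer $0$ is a single source. Every other layer has $B$ vertices, named by the words in $[M]^r$. Each pair of vertices in consecutive layers is joined by $M$ parallel arcs, coloured $1,\dots,M$. A flow of value $t$ is a nonnegative combination, with total weight $t$, of paths from the source to layer $\ell$.

Take $W$ copies of this network. Copy $w$ has a vector $y^w$ of arc variables and one more variable $z_w$. There are at most $W(\ell B^2M+1)\le B^{12}\le n$ variables. Any remaining coordinates are zero on $C$ and are ignored by $F$.

Let $\bar z$ be the average of the $z_w$. Define $C$ as the convex hull of the point $(y,z)=(0,m\mathbf 1)$ and the polytope

$$Q=\{(y,z):\ z\in[0,1]^W,\ \bar z=1-1/k,\ y^w\text{ is a flow of value }1-z_w\text{ for every }w\}.$$

Since $1-1/k\ge m$, every point of $C$ has $\bar z\ge m$. Hence $\min_{x\in C}\|x\|_\infty=m$.

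### 5.2 The objective

Choose the following independently and uniformly at random:

- for each $w$, a string in $[M]^P$, read as $\ell$ words that name a *route* of vertices from the source through the layers;
- for each $w$, a colour $\chi_w\in[M]$;
- a set $I\subseteq[W]$ of size $W/k$.

Let $p=(l-1)r+i$ with $l\in[\ell]$ and $i\in[r]$. Define $X_p^w$ to be the set of arcs that leave the route's vertex in layer $l-1$ and whose head first differs from the route's next vertex in letter $i$. These sets are disjoint and contain no arc along the route. The set $X_p^w$ depends only on the first $p$ letters of string $w$.

The *mass* of a family $Z=(Z^w)_w$ of arc sets is

$$y(Z)=\frac{k}{W\ell}\sum_w\sum_{e\in Z^w}y_e^w.$$

Let $Y$ be the mass of all arcs. Let $U\in[0,1]$ be the mass of the arcs of colour $\chi_w$ along the routes of the copies $w\in I$.

Fix two smooth, concave, nondecreasing functions $\mu$ and $\tilde\mu$. We require $\mu(t)=t$ for $t\le\frac12$ and $\mu(t)=1$ for $t\ge\frac32$. We require $\tilde\mu(t)=t-t^2/8$ on $[0,2]$, and $\tilde\mu$ constant on $[4,\infty)$.

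The penalty $\psi(t)=\frac12(t-\zeta\mu(t/\zeta))$ is convex, has slope in $[0,\frac12]$, vanishes for $t\le\zeta/2$, and is at least $(t-\zeta)/2$. Put

$$S_p=Y-\sum_{p'\le p}\psi(y(X_{p'})),\qquad S=S_P,\qquad V=S-U.$$

Then $S_p\ge S\ge Y/2$. As a function of $y$, $V$ is nonnegative and nondecreasing, and its Hessian is entrywise nonpositive.

Let $z'$ and $z''$ be the averages of $z_w$ over $I$ and over its complement, so that $\bar z=z'/k+(1-1/k)z''$. Put $\beta=\bar z-z'$ and

$$G(t)=k^3\mu(t/k^3),\qquad\omega(U)=k^{-5}\mu(k^5U),\qquad\xi(\beta)=\frac{1-\mu(k\beta)}{k}.$$

The objective is $F=H+J(V+U,\bar z)$, where

$$H=\Big(1+\frac1k-\bar z\Big)G(V)+(1-z')\big[G(V+U)-G(V)\big]+\xi(\beta)\big[G(V+\omega(U))-G(V)\big],$$

$$J(S,\bar z)=\frac{(2-\bar z)\,k^3\tilde\mu(S/k^3)+1-\bar z^2}{k}.$$

We also define $\hat H(S,\bar z)=(1+\frac1k-\bar z)G(S)+J(S,\bar z)$. It does not depend on $S$ when $S\ge4k^3$.

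**Lemma 5.** $F$ is nonnegative, $C^\infty$ and DR-submodular, and $\max_CF\ge1$. Moreover, $F=\hat H(S,\bar z)$ in each of the following cases:

(i) $S>4k^3$;

(ii) $U<k^{-5}/2$ and $\beta<1/(2k)$.

*Proof.* All terms of $H$ and $J$ are smooth and nonnegative. In case (i), both brackets in $H$ vanish and $G(V)=G(S)$. In case (ii), $\omega(U)=U$ and $\xi(\beta)=1/k-\beta$, so the coefficients of the two brackets add up to $1+1/k-\bar z$. This proves the identity in both cases.

For $w\in I$, set $z_w=0$ and send one unit of flow along the route in colour $\chi_w$. For $w\notin I$, set $z_w=1$ and $y^w=0$. This point lies in $Q$ and has $U=1$ and $V=z'=0$. Its value is at least $G(1)=1$.

It remains to prove DR-submodularity. The functions $U,z',z''$ are linear with nonnegative coefficients. By the chain rule and the properties of $V$, it suffices to show that $H+J$, as a function of $(V,U,z',z'')\in\mathbb R_+\times[0,1]^3$, is nondecreasing in $V$ and has nonpositive second derivatives.

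The function $J$ has both properties. Where $V+U>2k^3$, we have $H=(1+1/k-\bar z)k^3$, which has them too. So assume $V+U\le2k^3$. We use the bounds

$$0\le G'\le1,\qquad -O(k^{-3})\le G''\le0,\qquad|G'''|=O(k^{-6}),$$

$$0\le\xi\le2,\quad-1\le\xi'\le0,\quad|\xi''|=O(k),\qquad0\le\omega\le k^{-5},\quad0\le\omega'\le1,\quad\omega''\le0.$$

The signs give $H_{UU}\le0$, $H_{UV}\le0$ and $H_{Uz''}\le0$ directly. Each bracket in $H$ has first $V$-derivative $O(k^{-3})$ and second $V$-derivative $O(k^{-6})$. The second bracket is at most $k^{-5}$. With $a,b\in\{z',z''\}$, the remaining derivatives therefore satisfy:

| Derivative | of $H$ | of $J$ |
|---|---|---|
| $\partial_V$ | $\ge-O(k^{-3})$ | $\ge1/(2k)$ |
| $\partial_V\partial_V$ | $\le O(k^{-6})$ | $\le-1/(4k^4)$ |
| $\partial_V\partial_a$ | $\le O(k^{-3})$ | $\le-1/(2k^2)$ |
| $\partial_U\partial_{z'}$ | $\le G'(V+\omega)-G'(V+U)=O(k^{-3})$ | $\le-1/(2k^2)$ |
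| $\partial_a\partial_b$ | $\le O(k^{-4})$ | $\le-2/k^3$ |

The implied constants depend only on $\mu$. Since $k\ge A$, the term from $J$ dominates in every row. ∎

### 5.3 One letter per round

Let $F_p=\hat H(S_p,\bar z)$. This function depends only on the first $p$ letters of the strings.

**Lemma 6.** Condition on the first $p-1$ letters of all strings, and fix a point $(y,z)$ of the cube. With probability at least $1-3e^{-B}$, the functions $F$ and $F_p$ agree in a neighbourhood of this point.

*Proof.* If $Y>8k^3$, then $S_p\ge S>4k^3$ near the point, and Lemma 5(i) applies. So assume $Y\le8k^3$. Let $Z^w=\bigcup_{p'>p}X^w_{p'}$. It suffices to establish the strict inequalities

$$y(Z)<\zeta/2,\qquad U<k^{-5}/2,\qquad\beta<1/(2k).$$

They persist in a neighbourhood. The first gives $S=S_p$, and the other two allow Lemma 5(ii).

We use the inequality of Hoeffding (1963). An average of $t$ independent variables in $[0,b]$ deviates from its mean by at least $\eta$ in a given direction with probability at most $\exp(-2t\eta^2/b^2)$. The same holds for sampling without replacement.

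Write $p=(l-1)r+i$. An arc entering a layer before $l$ is not in $Z^w$. An arc entering layer $l$ is in $Z^w$ only if letter $i$ of its head equals letter $p$ of the string. An arc entering a later layer is in $Z^w$ only if the last letter of its tail equals a specified letter of the string with index at least $p$. So each arc lies in $Z^w$ with probability at most $1/M$, and

$$\mathbb Ey(Z)\le8k^3/M\le\zeta/4.$$

Since $|Z^w|\le\ell BM$, the mass $y(Z)$ is an average of $W$ independent variables in $[0,kBM]$. Using $k^2P\le M\le B$,

$$\Pr[y(Z)\ge\zeta/2]\le\exp\Big(-\frac{W\zeta^2}{8k^2B^2M^2}\Big)\le e^{-B}.\tag{15}$$

Next, condition also on $I$ and on the whole strings, so that only the colours are random. Then $U$ is an average of $B^7$ independent variables in $[0,1]$, with mean at most $Y/M\le k^{-5}/4$. Hence

$$\Pr[U\ge k^{-5}/2]\le\exp(-B^7k^{-10}/8)\le e^{-B}.$$

Finally, $z'$ is the average of a uniform sample of $B^7$ of the numbers $z_w$. So $\Pr[\beta\ge1/(2k)]\le\exp(-B^7/(2k^2))\le e^{-B}$. ∎

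*Proof of Theorem 3.* Consider an algorithm with at most $P-1$ rounds, and fix its random bits. We may assume that it respects its limits and returns a point of $C$ on every sequence of answers.

Simulate it by answering round $p$ with $F_p$. The queries of round $p$ then depend only on the first $p-1$ letters. The output depends only on the first $P-1$ letters, and we treat it as a query of round $P$. By Lemma 6, except with probability $3(\exp(n^{1/25})+1)e^{-B}$, all simulated values and gradients are correct. In that case the true run equals the simulated run, and its output has value $\hat H(S,\bar z)$.

Write the simulated output as a convex combination with weight $\tau$ on a point of $Q$ and weight $1-\tau$ on $(0,m\mathbf 1)$. Then

$$Y=\tau,\qquad1-\bar z=(1-\tau)(1-m)+\tau/k.$$

Let $Z_*^w$ be the set of arcs entering the last vertex of route $w$. Every path either uses an arc of some $X_p^w$, or follows the route and uses an arc of $Z_*^w$. Hence

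$$\sum_py(X_p)+y(Z_*)\ge\tau/\ell.$$

Given the first $P-1$ letters, each arc lies in $Z_*^w$ with probability at most $1/M$, and $|Z_*^w|\le BM$. The argument for (15) shows that $y(Z_*)<\zeta/2$ except with probability $e^{-B}$. Then $\psi(t)\ge(t-\zeta)/2$ gives

$$S\le\tau-\frac12\Big(\frac\tau\ell-\frac\zeta2-P\zeta\Big)\le(1-2\varepsilon)\tau+\frac1k.$$

Let $\alpha=(1-m)/4$. Since $G(S)\le S\le1$ and $J\le3/k$ at the output,

$$\hat H(S,\bar z)\le\Big((1-\tau)(1-m)+\frac2k\Big)S+\frac3k\le(1-2\varepsilon)\alpha+\frac6k\le\Big(1-\frac32\varepsilon\Big)\alpha,$$

provided $A\ge48$.

Since $B\ge n^{1/24}$, the total failure probability is at most $\varepsilon\alpha/4$ for large $n$. The ratio of the output value to $F(x^*)$ never exceeds $1$, and $F(x^*)\ge1$ by Lemma 5. So the expected ratio, over the instance and the random bits, is at most $(1-\frac54\varepsilon)\alpha$. Some instance therefore violates the assumed guarantee. ∎

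## 6 Discussions

For fixed $m<1$ and $1/\mathrm{polylog}\,n\le\varepsilon\le\frac18$, Theorems 1 and 3 show that the time complexity of the ratio $(1-\varepsilon)(1-m)/4$ is

$$\Theta\Big(\frac{\log n}{\varepsilon\log\log n}\Big).$$

The optimal total number of gradient queries has the same order. In this range, neither randomization nor large parallel batches save more than a constant factor. Taking $\varepsilon=n^{-1/200}/(1-m)$ in Theorem 3 also shows that the exact ratio $(1-m)/4$ requires $n^{\Omega(1)}$ rounds.

Du (2022) asked whether adaptive step sizes can reduce the time complexity. In Algorithm 1 the step sizes are fixed in advance, and the saving comes from the choice of directions and query points. By Theorem 3, no step-size rule improves the worst-case bound further in the range above.

Three questions remain open. For polynomially small $\varepsilon$, our two bounds differ by a factor of up to $O(\log n/\log\log n)$. When $0\notin C$, we do not know whether the same bound is possible with feasible queries only. Finally, we have not tried to minimize the number of linear optimizations.

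## References

Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

Balkanski, E. and Singer, Y. (2018). The adaptive complexity of maximizing a submodular function. *STOC*.

Bar-Yehuda, R., Censor-Hillel, K., and Schwartzman, G. (2017). A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. *Journal of the ACM*, 64(3).

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2014). Submodular maximization with cardinality constraints. *SODA*.

Chekuri, C. and Quanrud, K. (2019). Submodular function maximization in parallel via the multilinear relaxation. *SODA*. arXiv:1807.08678.

Chen, S., Gao, Y., Lin, K., Sun, X., and Zhang, J. (2027). The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

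Du, D. (2022). Lyapunov function approach for approximation algorithm design and analysis: with applications in submodular maximization. arXiv:2205.12442.

Du, D., Liu, Z., Wu, C., Xu, D., and Zhou, Y. (2022). An improved approximation algorithm for maximizing a DR-submodular function over a convex set. arXiv:2203.14740.

Dürr, C., Thang, N. K., Srivastav, A., and Tible, L. (2021). Non-monotone DR-submodular maximization over general convex sets. *Proceedings of the 29th IJCAI*, 2148–2154.

Ene, A. and Nguyen, H. L. (2019). Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. *SODA*. arXiv:1804.05379.

Ene, A., Nguyen, H. L., and Vladu, A. (2019). Submodular maximization with matroid and packing constraints in parallel. *STOC*. arXiv:1808.09987.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

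Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Li, W., Liu, P., and Vondrák, J. (2020). A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*. arXiv:2002.09130.

Mualem, L. and Feldman, M. (2023). Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376.

Steinhardt, J. and Liang, P. (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*.

*Unconstrained submodular maximization in a constant expected number of query rounds* (2027). arXiv:2612.46924.

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304.
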